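# Stabilizing Aloha Networks with Multiple Receivers Is NP-Hard Even with a Nearly Logarithmic Load Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—The queues of a slotted Aloha network with multiple capture receivers stay stable only if the transmission probabilities suit the traffic and the topology. Existing general methods for choosing these probabilities either saturate the queues or treat them as independent. We ask whether the choice can be made efficiently for the actual interacting queues.

For $K$ transmitters with time-invariant transmission probabilities, independent Bernoulli arrivals and Rayleigh fading, we prove that it cannot unless P = NP. Finding stabilizing probabilities is NP-hard even if the network is guaranteed to support $\Omega(\log K/\log\log K)$ times its traffic. It is also NP-hard to approximate the stability region of input rates within that factor. Both results hold for networks in the plane with equal powers and small receiver-specific SINR thresholds, and for a common 0 dB threshold with arbitrary mean channel gains. The factor is optimal up to $O(\log\log K)$, because an explicit rule that ignores all interferers succeeds whenever the margin is $2e\ln(eK)$. We also show that the set of stabilizing probabilities can have $2^{K^{\Omega(1)}}$ connected components.

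**Index Terms**—Aloha, interacting queues, stability region, transmission control, hardness of approximation.

## I. Introduction

An Aloha transmitter has a single parameter, the probability with which it sends a waiting packet. If this probability is too small, its own queue grows without bound. If it is too large, other queues may do so. With many receivers, every transmitter meets a different set of interferers, and the probabilities have to be chosen jointly.

Yang and Dai [1] formulated this problem for networks with multiple capture receivers. They asked which transmission probabilities stabilize given input rates, and which input rates can be stabilized at all. From fixed-point equations for the success probabilities, they obtained formulas for two pairs and for symmetric pairs, and numerical search procedures for general topologies. Those equations treat the activities of different transmitters as independent [1, Eq. (7)]. This paper studies the same two questions without that approximation.

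### A. Stability of Interacting Aloha Queues

The study of buffered Aloha goes back to Tsybakov and Mikhailov [2]. The stability region is known for two users, with collision [2], [3] or multipacket [4] reception. For more users, Szpankowski [5] gave a criterion in terms of the stationary distributions of partly saturated systems. Borst, Jonckheere and Leskelä [6] extended it to general monotone coupled queues. The distributions in these criteria are rarely available.

Much work has therefore compared the stability region with the throughput region of saturated transmitters. On the collision channel, the two agree for a special correlated arrival process [7], under a monotonicity conjecture [8], and in a many-user limit [9]. The saturated region can be handled by convex programming even when there are many receivers [10]. These results leave open the computational complexity of the actual region.

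### B. Complexity of Stabilizing a Network

Optimal link scheduling is NP-hard in graph and SINR models [11], [12], because a scheduler has to find large sets of compatible links. That argument does not apply to Aloha, whose transmitters do not coordinate. Stability is undecidable for certain constrained random walks and multiclass networks [13], [14]. Those constructions use general transition rules, or routing and priorities, whereas an Aloha packet makes one hop and the queue dynamics are monotone.

On the algorithmic side, Ásgeirsson, Halldórsson and Mitra [15] let each link transmit with probability proportional to its own input rate. In the SINR model without fading, their guarantee depends on the ratio of the longest link length to the shortest. With carrier sensing, they obtained polylogarithmic guarantees [16]. We know of no earlier hardness result for the stability region of single-hop Aloha.

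### C. Our Contributions

Say that a network has *load margin* $g$ if it could still be stabilized after all its input rates were multiplied by $g$. For the model of [1] with independent Bernoulli arrivals, we prove the following.

1. Finding stabilizing transmission probabilities is NP-hard even with a load margin of order $\log K/\log\log K$ (Theorem 3). So is approximating the stability region within that factor (Theorem 4). In particular, no constant-factor approximation is possible unless P = NP.
2. The set of stabilizing probabilities can have $2^{K^{\Omega(1)}}$ connected components (Corollary 1).
3. The hardness factor is optimal up to $O(\log\log K)$. A margin of $2e\ln(eK)$ suffices for a rule in which each transmitter uses only $K$, its own input rate and its own link quality (Theorem 5).

The first two are worst-case results. Their networks can be placed in the plane with equal powers if the SINR thresholds are small and receiver-specific. Alternatively, all thresholds can be 0 dB if the mean gains are arbitrary.

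The reduction starts from [1, Theorem 1]. There, two heavily interfering pairs can be stable only if *at least one* of their transmission probabilities is small enough. We use such a disjunction as a clause. The main new ingredient is a constraint in the opposite direction, which forbids two given groups of transmitters from both using small probabilities. It relies on the temporal correlation of queue activity, and it survives a large reduction of all input rates.

Section II gives the model and Section III the construction. Sections IV and V treat transmission control and the stability region, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

There are $K\ge2$ transmitters. Transmitter $i$ sends to Receiver $i^*$, whose SINR threshold is $\theta_{i^*}$. The mean SNR of Transmitter $j$ at Receiver $l$ is $\rho_{j,l}$. Under path loss, $\rho_{j,l}=P_jd_{j,l}^{-\alpha}/\sigma^2$, with power $P_j$, distance $d_{j,l}$ and noise variance $\sigma^2$. Fading is Rayleigh, independent across channels and slots. Put

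$$a_i=e^{-\theta_{i^*}/\rho_{i,i^*}},\qquad b_{ij}=\frac{\theta_{i^*}}{\theta_{i^*}+\rho_{i,i^*}/\rho_{j,i^*}}\quad(j\ne i).$$

In slot $t$, Transmitter $i$ has an arrival $A_i(t)\sim\mathrm{Bern}(\lambda_i)$ and a coin $U_i(t)\sim\mathrm{Bern}(q_i)$, where $0<\lambda_i<1$ and $0<q_i\le1$. The arrivals, coins and fading coefficients are all independent, and we call them the *driving variables*. With queue length $Q_i(t)$, the transmitter sends when $X_i(t)=U_i(t)\mathbf 1\{Q_i(t)>0\}$ equals 1. By [1, Eq. (6)], its packet is decoded with conditional probability

$$\pi_i(t)=a_i\prod_{j\ne i}\bigl(1-b_{ij}X_j(t)\bigr).\tag{1}$$

Transmitter $i$ has an *opportunity*, written $O_i(t)=1$, if its coin is on and a packet from it would be decoded. Then

$$Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t),\qquad D_i(t)=O_i(t)\mathbf 1\{Q_i(t)>0\}.\tag{2}$$

When every transmitter has its own receiver, the decoding events are conditionally independent. We then replace the fading by independent variables $V_i(t)$, uniform on $[0,1]$, and write

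$$O_i(t)=U_i(t)\mathbf 1\{V_i(t)\le\pi_i(t)\}.\tag{3}$$

A set of transmitters is *silent* in a slot if none of its members sends.

### A. Network Stability

The network is *stable* if, starting from empty queues, every queue length converges in distribution to a finite random variable.

Recursion (2) is nondecreasing in the queue vector and in the arrivals. Hence lowering the input rates preserves stability. Following Loynes [17], start the network empty at time $-s$ and let $s\to\infty$. The queue lengths increase to a stationary process $\mathbf Q(t)$, whose entries may be infinite. Let $\tilde Q_i(t)\le Q_i(t)$ be the stationary *isolated queue*, obtained by deleting all interference. The isolated queues are mutually independent.

**Lemma 1.** *The stationary process has the following properties.*

*(a) Each $Q_i$ is either almost surely finite or almost surely infinite. The network is stable if and only if all $Q_i$ are finite.*

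*(b) $\mathbb E D_i\le\lambda_i$, with equality if $Q_i$ is finite. Consequently, $Q_i$ is finite if $\mathbb E O_i>\lambda_i$, and only if $\mathbb E O_i\ge\lambda_i$.*

*(c) If $\tilde Q_i$ is finite, then $q_i\Pr\{\tilde Q_i>0\}=\lambda_i/a_i$.*

*Proof:* See Appendix A. ∎

### B. Transmission Control and the Stability Region

The operating region of transmission probabilities and the stability region of input rates are

$$S_U(\boldsymbol\lambda)=\{\mathbf q:\text{the network is stable}\},\qquad S_Q=\{\boldsymbol\lambda:S_U(\boldsymbol\lambda)\ne\varnothing\}.$$

Transmission control is the problem of finding a point of $S_U(\boldsymbol\lambda)$. Load margin $g$ means that $g\boldsymbol\lambda\in S_Q$.

## III. Encoding a Formula in an Aloha Network

### A. Transmitters and Couplings

Let $\Phi$ be a CNF formula with three literal occurrences per clause and $N$ occurrences in total. Order each clause cyclically, and write $k^-$ and $k^+$ for the occurrences before and after $k$. Two occurrences *conflict* if their literals are complementary. A *selection* consists of one occurrence from each clause, no two of which conflict. A selection exists if and only if $\Phi$ is satisfiable.

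Let $r$ be a large absolute integer constant, fixed in Appendix D, and let $m_0$ be sufficiently large in terms of $r$. Set

$$m=\max\{m_0,\lceil\log_2N\rceil\},\qquad M=2^m,\qquad n=M^r,\qquad T=M^6,$$

$$\beta=\frac{m^4}{n},\qquad\delta=\frac1{n^2},\qquad\varepsilon=\frac1{m^2},\qquad c=\Bigl\lfloor\frac{m}{24\ln m}\Bigr\rfloor .$$

Each occurrence $k$ contributes the transmitters in the table, each with its own receiver. "$i$ hears $j$" refers to the interference of $j$ at the receiver of $i$.

| Set | Size | Input rate per member | Hears strongly | Hears weakly |
|---|---|---|---|---|
| Blockers $B_k$ | $m$ | $1/(4T)$ | none | $R_{k'}$ for all $k'$ conflicting with $k$ |
| Gate $G_k$ | $n$ | $m/n$ | $B_k$ | $G_{k^-}$ |
| Responder $R_k$ | $n$ | $m/n$ | $G_k$ | none |
| Sentinel $z_k$ | $1$ | $m/n$ | $R_k$ | none |

Denote the vector of these rates by $\boldsymbol\lambda^\Phi$. The number of transmitters, $K=N(2n+m+1)$, is polynomial in $N$. We require three properties of the channel.

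- **(C1)** If $i$ hears $j$ strongly, then $b_{ij}\ge1-\delta$.
- **(C2)** If $i$ hears $j$ weakly, then $\beta/2\le b_{ij}\le2\beta$.
- **(C3)** Let $e_i$ be the sum of $b_{ij}$ over all $j\neq i$ that $i$ does not hear. For a blocker, $1/T\le a_i\le3/T$ and $e_i\le\delta$. For every other transmitter, $1-a_i+e_i\le\delta$.

### B. Locations of Transmitters and Receivers

**Lemma 2.** *A network satisfying (C1)–(C3), with rational parameters, can be constructed in polynomial time in each of the following classes.*

*(i) All nodes lie in the plane, $\alpha=4$, all powers equal 1, and each receiver has its own threshold, which is below $1/K$.*

*(ii) All thresholds equal 1, and the mean SNRs are arbitrary.*

*Proof:* See Appendix B. ∎

### C. How the Network Operates

This subsection is informal and is not used in the proofs.

A gate can use high or low transmission probabilities. Three high gates in one clause can keep one another saturated forever, so some gate in each clause must be low.

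A low gate stores many packets and releases them slowly. It is likely to fall silent only after its blockers have been silent for a long time. Unsaturated blockers provide such periods, since their queues evolve on the time scale $T$. Saturated blockers send independently from slot to slot, and almost never provide them. A high gate does not need them, because it can empty in one free slot.

Thus saturation passes from $B_k$ to $R_k$ when $G_k$ is low. Two conflicting low gates close the loop

$$B_k\to R_k\to B_{k'}\to R_{k'}\to B_k,$$

which sustains itself. The sentinels prevent the responders from breaking this loop by lowering their own probabilities. The resulting task of avoiding all cycles resembles Papadimitriou's polygraph acyclicity problem [18].

## IV. Transmission Control for Achieving Stability

### A. Operating Region of the Constructed Network

Call a gate or responder *high* if at least $n/2$ of its members have $q_j\ge\varepsilon$, and *low* if at least $n/2$ have $q_j\le\varepsilon$. At least one of the two always holds.

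The first theorem constrains every stabilizing vector, even after the traffic has been divided by $c$.

**Theorem 1.** *If $\mathbf q\in S_U(\boldsymbol\lambda^\Phi/c)$, then:*

*(a) every responder is high;*

*(b) every clause has a gate that is not high;*

*(c) the gates of two conflicting occurrences are not both low.*

*Proof:* See Appendix C. ∎

The second theorem shows that every selection stabilizes the full traffic.

**Theorem 2.** *Given a selection, let $q_j=1/2$ for blockers, $q_j=q_0:=M^{-5}$ for members of selected gates, and $q_j=1$ otherwise. Then $\mathbf q\in S_U(\boldsymbol\lambda^\Phi)$.*

*Proof:* See Appendix D. ∎

### B. Hardness of Transmission Control

Define

$$g(K)=\frac{1}{48(r+2)}\cdot\frac{\ln K}{\ln\ln K}.$$

The constructed networks have $m\le\ln K\le(r+2)m$. For large $m_0$, they therefore satisfy $1<g(K)\le c$.

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm finds a vector in $S_U(\boldsymbol\lambda)$ for every network and rate vector with $g(K)\boldsymbol\lambda\in S_Q$ and $g(K)>1$. This holds in each class of Lemma 2.*

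*Proof:* Given $\Phi$, run the algorithm on the constructed network with $\boldsymbol\lambda=\boldsymbol\lambda^\Phi/c$, and stop it at its time bound. If $\Phi$ is satisfiable, Theorem 2 and monotonicity give $g(K)\boldsymbol\lambda\in S_Q$, so the output is stabilizing. By Theorem 1, choosing a gate that is not high from each clause then gives a selection. If $\Phi$ is unsatisfiable, no selection exists. Checking the output therefore decides 3-SAT. ∎

### C. Shape of the Operating Region

**Corollary 1.** *In each class of Lemma 2, there are arbitrarily large networks for which $S_U(x\boldsymbol\lambda^\Phi)$ has at least $2^{K^{\Omega(1)}}$ connected components for every $x\in[1/c,1]$.*

*Proof:* Take

$$\Phi=\bigwedge_{h=1}^{H}(y_h\vee w_h\vee w_h)\wedge(\bar y_h\vee\bar w_h\vee\bar w_h),$$

so that $H=K^{\Omega(1)}$. For each $h$, consider two open conditions on $\mathbf q$: the gate of $y_h$ is not high, and some gate of $w_h$ is not high.

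By monotonicity, Theorem 1 applies to every $\mathbf q\in S_U(x\boldsymbol\lambda^\Phi)$. By part (b), one of the two conditions holds. If both held, part (c) would make all gates of the second clause high, contradicting (b). The operating region thus splits into $2^H$ disjoint relatively open sets. Each is nonempty by Theorem 2. ∎

## V. Maximum Input Rates for Achieving Stability

### A. Hardness of Approximating the Stability Region

The difficulty remains when no transmission probabilities have to be produced.

**Theorem 4.** *In each class of Lemma 2, it is NP-hard to distinguish $\boldsymbol\lambda\in S_Q$ from $\boldsymbol\lambda/g(K)\notin S_Q$, for networks with $g(K)>1$.*

*Proof:* If $\Phi$ is satisfiable, then $\boldsymbol\lambda^\Phi\in S_Q$ by Theorem 2. If $\boldsymbol\lambda^\Phi/g(K)\in S_Q$, then $\boldsymbol\lambda^\Phi/c\in S_Q$, and Theorem 1 yields a selection. ∎

### B. A Nearly Matching Guarantee

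Define two explicit regions:

$$S_{\rm sat}=\Bigl\{\boldsymbol\lambda:\ \text{for some }\mathbf q,\ \ \lambda_i<q_ia_i\prod_{j\ne i}(1-b_{ij}q_j)\text{ for all }i\Bigr\},$$

$$S_{\rm out}=\Bigl\{\boldsymbol\lambda:\ \frac{\lambda_i}{a_i}\exp\Bigl(\sum_{j\ne i}b_{ij}\frac{\lambda_j}{a_j}\Bigr)\le1\text{ for all }i\Bigr\}.$$

The first is the region given by the all-saturated success probabilities [1, Eq. (11)]. The rule below is the rate-proportional rule of [15], with a noise correction and an added floor.

**Theorem 5.** *For any network of Section II, let $\Gamma=2e\ln(eK)$. Then*

$$\Gamma^{-1}S_{\rm out}\subseteq S_{\rm sat}\subseteq S_Q\subseteq S_{\rm out}.$$

*Moreover, if $\Gamma\boldsymbol\lambda\in S_{\rm out}$, and in particular if $\Gamma\boldsymbol\lambda\in S_Q$, then $\boldsymbol\lambda$ is stabilized by*

$$q_i=\frac{e\lambda_i}{a_i}+\frac1{2K\ln(eK)}.\tag{4}$$

*Proof:* See Appendix E. ∎

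*Remark 1:* Rounding (4) upward by at most its first term amounts to applying (4) to rates between $\boldsymbol\lambda$ and $2\boldsymbol\lambda$. Finite precision therefore costs at most a factor of 2. Assuming P ≠ NP, the smallest margin that permits polynomial-time transmission control lies between $\Omega(\log K/\log\log K)$ and $O(\log K)$.

## VI. Conclusion

For Aloha with multiple capture receivers, time-invariant probabilities and Bernoulli arrivals, transmission control and the stability region are both NP-hard to approximate within a factor of order $\log K/\log\log K$. Unless P = NP, a polynomial-time algorithm that knows the entire topology can improve the worst-case guarantee of the local rule (4) by only a factor $O(\log\log K)$.

We have not closed that remaining gap. The hardness results also do not cover a single receiver, or planar networks whose thresholds are bounded away from zero.

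## Appendix A: Proof of Lemma 1

As $s\to\infty$, the indicators of nonempty queues at a fixed time are eventually constant. The limit therefore satisfies (2). It is a shift-covariant function of i.i.d. variables, so it is stationary and ergodic.

Queue lengths change by at most one per slot, so the event $\{Q_i=\infty\}$ is shift-invariant and has probability 0 or 1. The network started empty converges in law to $\mathbf Q(0)$. This proves (a).

From an empty start, departures never outnumber arrivals, and the departure probability in slot $t$ converges to $\mathbb E D_i$. Hence $\mathbb E D_i\le\lambda_i$.

Any finite stationary process $Y$ with bounded increments has increments of mean zero, because $(Y(t)-Y(0))/t$ is bounded and tends to zero in probability. Taking $Y=Q_i$ gives the equality in (b). If $Q_i$ is infinite, then $D_i=O_i$, which gives the rest of (b). Part (c) is (b) applied to the isolated queue. ∎

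## Appendix B: Proof of Lemma 2

Let $\sigma^2=n^{-8}$ and $\kappa=\lfloor\ln T\rfloor$. Set $\theta_{i^*}=s_i/d_{i,i^*}^4$, where $s_i=\kappa n^8$ for blockers, $s_i=1$ for gate members, and $s_i=n^{-4}$ otherwise. Then

$$a_i=e^{-s_i/n^8},\qquad b_{ij}=\frac{w_{ij}}{1+w_{ij}},\qquad w_{ij}=\frac{s_i}{d_{j,i^*}^4}.$$

Place the nodes in sites at distance at least $n^4$ from one another.

*One site per occurrence $k$.* The transmitters of $G_k$ are at the centre. The receivers of $R_k$ are at distance $n^{-2}$ from the centre. The receivers of $G_{k^+}$ are at a point at distance $\beta^{-1/4}$ from the centre, and the transmitters of $B_{k^+}$ are at distance $n^{-2}$ from that point.

*One site per literal $\ell$.* The receivers of $B_k$ are at the centre, for all occurrences $k$ of $\bar\ell$. For each occurrence $k$ of $\ell$, the transmitters of $R_k$ are at a point at distance $(\kappa n^8/\beta)^{1/4}$ from the centre, and the receiver of $z_k$ is at distance $n^{-2}$ from that point. These points are chosen at least 2 apart, which is possible because the radius exceeds $n^2$.

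*One further site* holds the transmitters of the sentinels.

The two large radii need only be accurate to 1%, so all coordinates can be multiples of $n^{-2}$ of polynomial size.

Strong pairs have $w_{ij}\ge n^4$, which gives (C1). Weak pairs have $w_{ij}$ within 5% of $\beta$, which gives (C2). For any other pair, either $j$ and $i^*$ are in different sites, or $s_i=n^{-4}$ and $d_{j,i^*}\ge1$. In both cases $b_{ij}\le n^{-4}$, so $e_i\le Kn^{-4}\le3M/n^3$. Blockers have $a_i=e^{-\kappa}\in[1/T,3/T]$, and all others have $1-a_i\le n^{-8}$. This gives (C3).

Every transmitter is in a different site from its own receiver, so $\theta_{i^*}\le\kappa n^{-8}<1/K$. This proves (i). For (ii), divide $\theta_l$ and all $\rho_{j,l}$ by $\theta_l$, which leaves every $a_i$ and $b_{ij}$ unchanged. ∎

## Appendix C: Proof of Theorem 1

Here the input rates are $\boldsymbol\lambda=\boldsymbol\lambda^\Phi/c$. Every transmitter other than a blocker has rate $\nu=m/(cn)\ge1/n$. We use the Chernoff bound $\Pr\{Z\ge2\mu\}\le e^{-\mu/3}$ for a binomial $Z$ of mean at most $\mu$.

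The first lemma is a form of the saturation argument of [5], [6].

**Lemma 3.** *Let $\mathcal T$ be a nonempty set of transmitters. For $i\in\mathcal T$, let $\bar O_i(t)\in\{0,1\}$ be a time-invariant function of the driving variables in slots $t-W,\dots,t$, with $\mathbb E\bar O_i<\lambda_i$. Suppose that $O_i(t)\le\bar O_i(t)$ whenever all queues in $\mathcal T$ are nonempty throughout those slots. Then the network is unstable.*

*Proof:* By the ergodic theorem, the partial sums of $A_i-\bar O_i$ tend to $+\infty$. Choose an integer $x$ such that, with probability at least $1/2$, they stay above $-x$ for all $i\in\mathcal T$.

Start the network empty and let $t_0=x+W+1$. Since $a_i<1$, with positive probability every transmitter has an arrival and no opportunity in each slot before $t_0$. The queues are then nonempty during $[t_0,t_0+W]$, and exceed $x$ at time $t_0+W$.

The partial sums that start at $t_0+W$ are independent of this event. If they stay above $-x$, induction on $t$ shows that the queues in $\mathcal T$ never empty and tend to infinity. This has positive probability, which excludes stability. ∎

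The second lemma shows that a low group is almost never silent when it is blocked independently from slot to slot.

**Lemma 4.** *Let $J$ consist of at least $n/2$ members of one gate or responder, with $\nu/(2\varepsilon)\le q_j\le\varepsilon$ for $j\in J$. Suppose that slots are marked open or closed in an i.i.d. manner, independently of the driving variables of $J$, with $\Pr\{\text{open}\}\le\varepsilon$.*

*Then there are a finite $W$ and an event $E(t)$ of probability at least $1-e^{-m^2/100}$, determined by the marks and the driving variables of $J$ in slots $t-W,\dots,t$, with the following property. If $E(t)$ occurs, and some transmitter heard strongly by $J$ sends in every closed slot of that window, then $J$ is not silent in slot $t$.*

*Proof:* Let $W_j=\lceil1/(8\varepsilon q_j)\rceil\le1/(6\varepsilon q_j)$ and $W=\max_{j\in J}W_j$. Let $I_j$ be the set of the $W_j$ slots preceding $t$. A *chance* for $j$ is a slot in which $U_j=1$ and either the slot is open or $V_j\le\delta$.

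Let $E(t)$ be the event that some $j\in J$ has an arrival in $I_j$, has no chance in $I_j$, and has $U_j(t)=1$. Under the stated condition, (C1) makes every opportunity a chance. Such a $j$ therefore sends in slot $t$.

We have $\varepsilon W_j\ge m^2/8$. Hence, except with probability $ne^{-m^2/24}$, every $I_j$ contains at most $2\varepsilon W_j$ open slots. Condition on such marks.

The expected number of chances for $j$ is at most $q_jW_j(2\varepsilon+\delta)\le1/2$. Since $\nu/(8\varepsilon q_j)\le1/4$, the probability of an arrival in $I_j$ is at least

$$1-e^{-\nu/(8\varepsilon q_j)}\ge\frac{\nu}{16\varepsilon q_j}.$$

The three requirements on $j$ are independent, so $j$ meets them with probability at least $\nu/(32\varepsilon)$. Different members are conditionally independent. Therefore

$$\Pr\{E(t)^{\mathsf c}\}\le ne^{-m^2/24}+e^{-n\nu/(64\varepsilon)}\le ne^{-m^2/24}+e^{-m^2/64}\le e^{-m^2/100},$$

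where the last step uses $\ln n=O(m)$. ∎

Now let $\mathbf q$ be stabilizing.

*Lower bounds on the probabilities.* By Lemma 1(c) and (C3), an isolated blocker sends with probability at least $1/(12c)$. The isolated queues are independent and no longer than the actual ones. Thus

$$\Pr\{\text{all coins of }B_k\text{ are off}\}\le\Pr\{B_k\text{ is silent}\}\le e^{-m/(12c)}\le\varepsilon.\tag{5}$$

In the same way, $\Pr\{G_k\text{ is silent}\}\le(1-\nu)^n\le\varepsilon$. For every member $j$ of a gate or responder, Lemma 1(b) and (C1) now give

$$\nu\le\mathbb E O_j\le q_j(\varepsilon+\delta)\le2\varepsilon q_j.\tag{6}$$

Hence every low gate or responder contains a set $J$ as in Lemma 4.

*Part (a).* For $j\in G_k$, consider the stationary queue with the same arrivals and coins in which every transmission succeeds. It is no longer than $Q_j$, so $j$ sends whenever this queue has a departure.

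We use the discrete-time form of Burke's theorem [19]: a stationary queue with Bernoulli$(\nu)$ arrivals and independent Bernoulli$(q)$ service, where $q>\nu$, has i.i.d. Bernoulli$(\nu)$ departures. It applies by (6).

Mark a slot open if none of these $n$ queues has a departure. The marks are i.i.d. and independent of the driving variables of $R_k$, and a slot is open with probability $(1-\nu)^n\le\varepsilon$. If $R_k$ were low, Lemma 4 and (C1) would give

$$\mathbb E O_{z_k}\le\delta+e^{-m^2/100}<\nu,$$

contradicting Lemma 1(b). So $R_k$ is high.

*Part (b).* Suppose that $i$ weakly hears a high gate or responder $F$, all of whose queues are nonempty. By (C2),

$$O_i\le\bar O_i:=\mathbf 1\Bigl\{V_i\le\prod_{j\in F}(1-\beta U_j/2)\Bigr\},\qquad\mathbb E\bar O_i\le e^{-\beta n\varepsilon/4}=e^{-m^2/4}<\lambda_i.\tag{7}$$

If all three gates of a clause were high, Lemma 3 would apply to their union, contradicting stability.

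*Part (c).* Suppose that $k$ and $k'$ conflict and that both gates are low. Let $\mathcal T=B_k\cup R_k\cup B_{k'}\cup R_{k'}$. By part (a), the bound (7) applies to the blockers in $\mathcal T$.

For $R_k$, mark a slot open if all coins of $B_k$ are off. By (5) and (6), Lemma 4 applies to $G_k$ and provides an event $E(t)$. If the queues of $B_k$ are nonempty throughout the window, a blocker sends in every closed slot. Each $i\in R_k$ then satisfies

$$O_i(t)\le\bar O_i(t):=\mathbf 1\{V_i(t)\le\delta\text{ or }E(t)\text{ fails}\},\qquad\mathbb E\bar O_i\le\delta+e^{-m^2/100}<\nu.$$

The same holds for $R_{k'}$. Lemma 3 again contradicts stability. ∎

## Appendix D: Proof of Theorem 2

We work with the stationary process at rates $\boldsymbol\lambda^\Phi$ and show that every queue is finite. Write $\lambda=m/n$. We use $(1-x)^n\ge4^{-nx}$ for $0\le x\le1/2$, which gives

$$(1-\lambda)^n\ge M^{-2},\qquad(1-2\lambda)^n\ge M^{-4}.$$

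Call a quantity *small* if it is at most $M^C/n$ for all sufficiently large $m$, where $C$ is an absolute constant that does not depend on $r$. For example, $ne^{-M}$ is small. An event holds *w.h.p.* if its complement has small probability. By stationarity and the union bound, a property that holds w.h.p. in one slot holds w.h.p. throughout $M^{16}$ slots.

The argument has a bounded number of stages, regardless of $\Phi$, so only finitely many constants $C$ arise. Fix $r\ge20$ exceeding each of them by 20. Every small quantity below is then at most $M^{-20}$.

A gate or responder is *$x$-tidy* in a slot if each member holds at most one packet and the members hold at most $x$ packets in total.

**Lemma 5.** *Let $M\le W\le M^{15}$. Suppose that w.h.p. all members of a given gate or responder have an opportunity within $W$ consecutive slots. Then their queues are finite, and the set is $2mW$-tidy w.h.p.*

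*Proof:* Let $\eta$ be the small probability that some member has no opportunity in $[0,W)$. A queue that is nonempty at time 0 and has an opportunity in this window has a departure in it. By Lemma 1(b),

$$\Pr\{Q_j>0\}\le\lambda W+\eta<1.$$

Hence $Q_j$ is finite.

Let $Y=\sum_j(Q_j-1)^+$, summed over the members. Its increment in one slot is

$$\sum_jA_j\mathbf 1\{Q_j-D_j\ge1\}-\sum_jD_j\mathbf 1\{Q_j\ge2\}.$$

This has mean zero, as shown in Appendix A. Departures from queues of length at least 2 therefore occur at total rate at most $n\lambda(\lambda W+\eta)$. If $Q_j(0)\ge2$, the first opportunity of $j$ produces such a departure. Thus

$$\Pr\{\max_jQ_j\ge2\}\le\eta+mW(\lambda W+\eta),$$

which is small.

Finally, suppose that every queue has length at most 1 at time 0 and has an opportunity in the window. Then all packets present at time $W$ arrived in the window. There are at most $2mW$ such arrivals, except with probability $e^{-mW/3}$. ∎

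Call a gate *mild* in a slot if at most $2nq_0$ of its members send. If $G_{k^-}$ is mild and $B_k$ is silent, (C2) and (C3) give

$$\pi_j\ge1-\delta-4m^4q_0\ge1-M^{-4}\qquad(j\in G_k).\tag{8}$$

A *clean attempt* of $j$ is a slot with $U_j=1$ and $V_j\le1/2$. When (8) holds, a clean attempt is an opportunity.

**Step 1: All gates have finite queues and are mild w.h.p. An unselected gate is $M^3$-tidy w.h.p., and a selected gate is $M^8$-tidy w.h.p.**

Suppose that $G_{k^-}$ is mild w.h.p., and let $q$ be the common probability in $G_k$. In each slot, independently of other slots, a given member makes a clean attempt while all coins of $B_k$ are off with probability $q/(2M)$. Within $W=2M^2/q$ slots this happens for every member, except with probability $ne^{-M}$. By (8) and Lemma 5, $G_k$ has finite queues and is $(M^3/q)$-tidy w.h.p.

A selected gate is mild w.h.p. by the Chernoff bound for its coins alone. An $M^3$-tidy gate is mild because $M^3\le2nq_0$. Start at the successor of the selected gate and apply the preceding paragraph three times around the clause.

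**Step 2: Suppose that w.h.p. $G_k$ is silent at least once in $W$ consecutive slots, where $M\le W\le M^{15}$. Then $R_k$ and $z_k$ have finite queues, and $R_k$ is $M^{16}$-tidy w.h.p.**

Except with probability $nW\delta$, we have $V_j\le1-\delta$ for all $j\in R_k$ throughout the window. By (C3), every member of $R_k$ then has an opportunity whenever $G_k$ is silent. Lemma 5 gives the claims about $R_k$.

By stationarity and the union bound, $G_k$ is silent in a given slot $t$ with probability at least $1/(2W)$. With probability at least $1/(4W)$, this happens while $R_k$ is tidy and $V_j(t)\le1-\delta$ for all its members. Independently, $R_k$ has no arrival in slot $t$ with probability at least $M^{-2}$. It is then empty at time $t+1$. Hence

$$\mathbb E O_{z_k}\ge\frac{1-\delta}{4WM^2}>\lambda,$$

and the sentinel's queue is finite by Lemma 1(b).

**Step 3: The hypothesis of Step 2 holds for unselected $k$.**

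Consider the event that, in slot $t$:

- all coins of $B_k$ are off;
- $G_k$ has no arrival;
- $V_j(t)\le1-M^{-4}$ for the first $M^3$ nonempty members of $G_k$, or for all of them if there are fewer.

Given the past, this event has probability at least $M^{-1}M^{-2}(1-M^{-1})\ge M^{-4}$. It therefore occurs within $M^5$ slots, except with probability $e^{-M}$.

By Step 1, w.h.p. $G_k$ is $M^3$-tidy and $G_{k^-}$ is mild throughout these slots. All coins of $G_k$ are on, so by (8) the event leaves $G_k$ empty at time $t+1$.

**Step 4: Suppose that every responder heard by $B_k$ is $M^{16}$-tidy w.h.p. Then the queues of $B_k$ are finite, and w.h.p. $\tilde Q_j(t)=0$ implies $Q_j(t)=0$ for all $j\in B_k$.**

Fix $j\in B_k$. Its isolated queue has opportunities $\tilde O_j=U_j\mathbf 1\{V_j\le a_j\}$, of mean $\mu_j=a_j/2\ge2\lambda_j$. So $\tilde Q_j$ is finite and $\Pr\{\tilde Q_j>0\}=\lambda_j/\mu_j\le1/2$.

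Let $\eta$ be a small bound on the probability that a given responder heard by $j$ is not $M^{16}$-tidy. There are at most $N\le M$ such responders. By (C2) and (C3),

$$\Pr\{O_j\ne\tilde O_j\}\le\delta+2\beta M(M^{16}+n\eta)=:\eta',$$

which is small. Since $\tilde O_j(t)$ is independent of $Q_j(t)$, Lemma 1(b) gives

$$\lambda_j\ge\mathbb E D_j\ge\mu_j\Pr\{Q_j>0\}-\eta'.$$

Using $\tilde Q_j\le Q_j$, we obtain

$$\Pr\{Q_j>0,\ \tilde Q_j=0\}\le\eta'/\mu_j\le2T\eta',$$

which is small. In particular, $Q_j$ is empty with positive probability, so it is finite.

**Step 5: The hypothesis of Step 2 holds for selected $k$.**

Every occurrence conflicting with $k$ is unselected. By Steps 2 and 3, Step 4 therefore applies to $B_k$.

Put $s=MT$ and consider a block of slots numbered $0,\dots,s+T$. Call the block *good* if both of the following hold.

1. For each $j\in B_k$, the isolated queue restarted empty at time 0 is empty at time $s$, and $j$ has no arrival in $[s,s+T)$.
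2. No $j\in G_k$ has both $U_j(s+T)=1$ and an arrival in some slot $\tau\in[s,s+T)$ followed by no clean attempt in $(\tau,s+T)$.

The restarted queue is at most $\tilde Q_j$, so condition 1 has probability at least $(\frac12\cdot\frac34)^m\ge M^{-2}$. A given member violates condition 2 with probability at most

$$q_0\lambda\sum_{h\ge0}(1-q_0/2)^h=2\lambda.$$

The members are independent, so condition 2 has probability at least $M^{-4}$.

The two conditions depend on disjoint sets of driving variables within the block. Thus one of $M^7$ consecutive disjoint blocks is good, except with probability $e^{-M}$. These blocks occupy at most $M^{15}$ slots.

W.h.p. the following also hold in every one of these blocks.

- $G_k$ is tidy and $G_{k^-}$ is mild in every slot, by Step 1.
- In every slot, $\tilde Q_j=0$ implies $Q_j=0$ for all $j\in B_k$, by Step 4.
- Every member of $G_k$ makes a clean attempt in $[s,s+T)$. This fails in a given block with probability at most $ne^{-Tq_0/2}=ne^{-M/2}$.
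- Each $\tilde Q_j$ with $j\in B_k$ is empty at some time in $[0,s]$.

To verify the last item, suppose that it fails for $j$. Going back to the last time at which $\tilde Q_j$ was empty gives some $h>s$ with $\sum_{\tau=s-h}^{s-1}(A_j(\tau)-\tilde O_j(\tau))\ge0$. Since $\mu_j\ge2\lambda_j$,

$$\mathbb E\,2^{(A_j-\tilde O_j)/2}\le e^{-(3-2\sqrt2)\lambda_j}\le e^{-1/(24T)}.$$

Markov's inequality and a sum over $h$ bound the failure probability by $24Te^{-M/24}$, which is small.

Now take a good block in which all four items hold. Each $\tilde Q_j$ with $j\in B_k$ coincides with its restarted copy from the moment it empties. Hence $B_k$ is empty throughout $[s,s+T)$. By (8), every clean attempt of a gate member in this interval is an opportunity. By tidiness, it removes the only packet that the member holds, if there is one.

A member that is nonempty at time $s+T$ must therefore have had an arrival in or after the slot of its last clean attempt in $[s,s+T)$. By condition 2, its coin is off in slot $s+T$. So $G_k$ is silent in that slot.

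**Completion.** Step 1 shows that all gate queues are finite. Steps 2, 3 and 5 show that all responder and sentinel queues are finite, and that all responders are $M^{16}$-tidy w.h.p. Step 4 then applies to every $B_k$. By Lemma 1(a), the network is stable. ∎

## Appendix E: Proof of Theorem 5

Since $X_j\le U_j$, we have $\mathbb E O_i\ge q_ia_i\prod_{j\ne i}(1-b_{ij}q_j)$. Lemma 1(b) gives $S_{\rm sat}\subseteq S_Q$.

Suppose next that the network is stable. We have $X_j\ge U_j\mathbf 1\{\tilde Q_j>0\}$. These lower bounds are independent, with means $\lambda_j/a_j$ by Lemma 1(c). Hence

$$\lambda_i\le\mathbb E O_i\le a_i\prod_{j\ne i}\Bigl(1-b_{ij}\frac{\lambda_j}{a_j}\Bigr)\le a_i\exp\Bigl(-\sum_{j\ne i}b_{ij}\frac{\lambda_j}{a_j}\Bigr).$$

This gives $S_Q\subseteq S_{\rm out}$.

Finally, let $\Gamma\boldsymbol\lambda\in S_{\rm out}$, and put $v_i=\Gamma\lambda_i/a_i$ and $\ell=2\ln(eK)$. Then $v_i\le1$ and $\sum_{j\ne i}b_{ij}v_j\le\ln(1/v_i)$. Rule (4) reads $q_i=(v_i+1/K)/\ell$, which is at most $1/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$,

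$$\prod_{j\ne i}(1-b_{ij}q_j)\ge\Bigl(\frac{v_i}{e}\Bigr)^{2/\ell}=\frac{(Kv_i)^{2/\ell}}{e}\ge\frac{\min\{1,Kv_i\}}{e}.$$

Since $(v_i+1/K)\min\{1,Kv_i\}>v_i$, it follows that

$$q_ia_i\prod_{j\ne i}(1-b_{ij}q_j)>\frac{a_iv_i}{e\ell}=\lambda_i.$$

Thus $\boldsymbol\lambda\in S_{\rm sat}$, and (4) is stabilizing. ∎
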